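\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pb}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\FU}{\textup{FOO-U}}
\newcommand{\FL}{\textup{FOO-L}}
\newcommand{\smax}{s_{\max}}

\title{\bf A Short Proof that FOO is Asymptotically Optimal\\ for Random Object Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow-based offline optimal (FOO) of Berger, Beckmann, and Harchol-Balter gives upper and lower bounds on the fewest cache misses achievable with variable object sizes. Their main theorem says that the resulting miss ratios converge to each other. It assumes independent requests, sizes sampled independently from a fixed bounded continuous distribution, and a cache that grows with the number of objects. Their proof passes through a precedence relation, a generalized coupon collector problem, and several tail estimates.

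We prove the full theorem in about a page, using linear programming duality, a union bound, and Markov's inequality. The proof makes no use of randomness in the requests. With sizes sampled as above, the gap in miss ratio therefore vanishes in probability as the capacity grows, \emph{uniformly over all request sequences} fixed before the sizes are drawn.
\end{abstract}

\section{Introduction}

To judge a caching policy, one needs to know how few misses were possible. When objects differ in size, this number (OPT) is NP-hard to compute~\cite{chrobak}. FOO~\cite{bbh} brackets it with a single min-cost flow computation, and the bracket was found to be tight to within 0.3\% on production traces. This included storage traces whose requests are far from independent. \emph{Is there a simple reason why the bracket is so tight?}

\subsection{The problem: Counting fractional decisions}

After each request, FOO chooses what fraction of the object to hold until its next request. The lower bound, FOO-L, gives partial credit for a partial object. The upper bound, FOO-U, gives none. The bounds are thus close if few decisions are fractional. The difficulty is that the decisions come from a global optimization, so each may depend on the whole input.

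\subsection{Our approach: Pricing cache space}

Duality puts a price on cache space at each time step. A decision can be fractional only if the object exactly breaks even: the prices until its next request must sum to the reciprocal of its size.

In a large cache the average price is low, so most short blocks of the trace cost almost nothing. Among requests in such a block, the price of holding an object depends almost entirely on when it is next requested, and later is more expensive. The block's fractional requests, sorted by next request, must therefore have nearly increasing reciprocal sizes. But these are drawn from a list of independent samples, and such a list rarely has a long increasing subsequence.

\subsection{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the main theorem of~\cite{bbh} under its original assumptions (Theorem~\ref{thm:main}).
\item The same proof covers every fixed request sequence, provided the cache is large and sizes are i.i.d.\ from a bounded continuous distribution (Theorem~\ref{thm:any}).
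\item As a separate extension, we bound the expected gap in miss ratio by $O(C^{-1/4})$ at capacity $C$. Here sizes are independent, lie in a fixed range $[1,\smax]$, and have reciprocals of uniformly bounded density (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Background and Motivation}

\subsection{The existing proof tracks the contents of the cache}

The only earlier proof we know is the original one~\cite[Section~5 and Appendices~A.2--A.5]{bbh}. A recent extension of FOO to monetary miss costs~\cite{dollars} measures the gap experimentally.

The original proof first shows that a decision is integer if its interval is nested inside that of a larger cached object. It then argues that such an object usually exists. This takes the steps listed in Table~\ref{tbl}, including a comparison theorem for coupon collectors~\cite{anceaume}. The route is also delicate, because the cached set is chosen with knowledge of the very requests whose distribution is being analyzed. In our proof, probability is applied only to a quantity that does not involve the optimal flow.

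\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Optimality condition & No negative cycle & Complementary slackness\\
Cases set aside & Large objects, unpopular objects & Expensive blocks\\
Number of cached objects & Probabilistic induction & Not needed\\
Unequal popularities & Comparison theorem~\cite{anceaume} & Not needed\\
Probability estimate & Coupon collector and geometric tails & One union bound\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both finish with Markov's inequality.}
\label{tbl}
\end{table}

\subsection{Known rounding results do not bound FOO-U}

Offline caching is an interval packing problem~\cite{barnoy}. When demands are small relative to capacity, the relaxations of such problems can be rounded with little loss~\cite{calinescu,chekuri}. Those results compare FOO-L with OPT by constructing a new integer solution. They do not control FOO-U, which simply discards every fractional decision, and we do not use them.

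\subsection{Our tools are standard}

From~\cite{bbh} we keep the plan of counting fractional decisions and applying Markov's inequality. Our Lemma~\ref{lem:prices} is a dual counterpart of their negative-cycle argument. Duality has long been used to analyze caching, notably by Young~\cite{young}. Our union bound is the classical first-moment bound for increasing subsequences; see Hammersley~\cite{hammersley}. The new step is Lemma~\ref{lem:count}, which connects these tools.

\section{Formal Definition of FOO}

\subsection{Notation and definitions}

A trace is a sequence of $N$ requests. Request $i$ is for an object of size $s_i>0$, and $\ell_i$ is the time of the next request for that object, or $\infty$ if there is none. Let $I=\{i:\ell_i<\infty\}$. The times $\ell_i$, $i\in I$, are distinct. We write $[i,\ell_i)$ for $\{i,\dots,\ell_i-1\}$ and $C>0$ for the cache capacity.

\begin{definition}[\textbf{FOO}~\cite{bbh}]
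Take nodes $1,\dots,N$. For $t<N$, add an inner edge $(t,t+1)$ of capacity $C$ and cost $0$. For $i\in I$, add an outer edge $(i,\ell_i)$ of capacity $s_i$ and cost $1/s_i$ per unit. Each object supplies flow equal to its size at its first request and withdraws it at its last. Given a min-cost flow, $\FL$ is its cost, and $\FU$ is the cost after every nonzero outer flow is raised to the edge's capacity.
\end{definition}

\subsection{FOO as a linear program}

Let $f_i$ be the flow on $(i,\ell_i)$, and let $x_i=1-f_i/s_i$ be the fraction cached. The net supply of nodes $1,\dots,t$ is the sum of $s_i$ over those $i\in I$ with $t\in[i,\ell_i)$. The outer edges of these $i$ are exactly the ones crossing from $\{1,\dots,t\}$ to later nodes. Flow conservation therefore says that the inner edge $(t,t+1)$ carries the sum of their $s_i-f_i=s_ix_i$. So min-cost flows correspond to optimal solutions of
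\begin{equation}\label{eq:lp}
\max\sum_{i\in I}x_i
\quad\text{subject to}\quad
\sum_{i\in I:\;t\in[i,\ell_i)}s_ix_i\le C\quad(1\le t\le N),
\qquad 0\le x_i\le1\quad(i\in I).
\end{equation}

We have $\FL=\sum_{i\in I}(1-x_i)$ and $\FU=|\{i\in I:x_i<1\}|$. OPT is the minimum of $\sum_{i\in I}(1-x_i)$ over feasible integer vectors. Rounding $x$ down preserves feasibility, so $\FL\le\textup{OPT}\le\FU$.

Call $i\in I$ \emph{fractional} if $0<x_i<1$, and let $\Omega$ be the number of fractional requests. Then
\begin{equation}\label{eq:gap}
\FU-\FL=\sum_{i\text{ fractional}}x_i\le\Omega.
\end{equation}

\section{FOO's Bounds Meet in Large Caches}

\subsection{Main result and assumptions}

We restate Assumptions~2 and~3 and Theorem~2 of~\cite{bbh}. The number of objects is $M$.

\begin{assumption}[\textbf{Independence}]\label{ass:ind}
(a)~Requests are independent samples from a popularity distribution $\mathcal P^M$.
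(b)~Object sizes are sampled, independently of each other and of the requests, from a continuous distribution $\mathcal S$ on $(0,\smax]$. Here $\smax<\infty$, and $\mathcal S$ does not depend on $M$.
\end{assumption}

\begin{assumption}[\textbf{Diverging popularities}]\label{ass:div}
$\mathcal P^M$ is proportional to the first $M$ terms of a positive sequence $\psi_1,\psi_2,\dots$, which diverges in such a way that holding the miss ratio constant requires $C\to\infty$ as $M\to\infty$.
\end{assumption}

\begin{theorem}[\textbf{Asymptotic optimality of FOO}]\label{thm:main}
Let Assumptions~\ref{ass:ind} and~\ref{ass:div} hold, let $N\ge M\log^2M$, and scale $C$ with $M$ to hold FOO-L's miss ratio constant. For all $\varepsilon,\kappa>0$ there is an $M^*$ such that, whenever $M>M^*$,
\[
\Pb{\FU-\FL\ge\varepsilon N}\le\kappa .
\]
\end{theorem}

We use only the random sizes and the fact that $C\to\infty$. What we prove is thus the following stronger statement.

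\begin{theorem}[\textbf{Random sizes suffice}]\label{thm:any}
Let $\mathcal S$ be a distribution on $(0,\smax]$ without atoms, and let $\varepsilon,\kappa>0$. There is a $C^*$, depending only on $\mathcal S$, $\varepsilon$, and $\kappa$, with the following property. Fix any trace of any length $N\ge1$, and sample the object sizes independently from $\mathcal S$. Then, with probability at least $1-\kappa$,
\[
\FU-\FL<\varepsilon N
\]
holds simultaneously for all $C\ge C^*$ and all min-cost flows.
\end{theorem}

Sections~\ref{sec:prices} and~\ref{sec:blocks} are deterministic. Probability enters in Section~\ref{sec:final}.

\subsection{Fractional requests break even}\label{sec:prices}

We think of $y_t$ as the price of a unit of cache space at time $t$. For a set $A$ of times, write $y(A)=\sum_{t\in A}y_t$.

\begin{lemma}[\textbf{Prices}]\label{lem:prices}
For every optimal solution $x$ of~\eqref{eq:lp}, there are $y_1,\dots,y_N\ge0$ with
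\[
\sum_t y_t\le \frac NC
\qquad\text{and}\qquad
y\big([i,\ell_i)\big)=\frac1{s_i}\quad\text{for every fractional } i.
\]
\end{lemma}

\begin{proof}
The dual of~\eqref{eq:lp} minimizes $C\sum_ty_t+\sum_iz_i$ over $y,z\ge0$, subject to $s_i\,y([i,\ell_i))+z_i\ge1$ for $i\in I$. Take an optimal $(y,z)$. By strong duality its value is $\sum_ix_i\le N$, which gives the first claim. By complementary slackness, $x_i>0$ makes the $i$-th dual constraint tight, and $x_i<1$ makes $z_i=0$. This gives the second.
\end{proof}

\subsection{Fractional requests in a cheap block are nearly sorted}\label{sec:blocks}

Fix positive integers $k,L$ and a number $0<\eta<1/\smax$. Cut the times $1,\dots,N$ into consecutive \emph{blocks} of length $L$, the last of which may be shorter. A request $i\in I$ in block $B$ \emph{leaves} $B$ if $\ell_i\notin B$. No request leaves the last block, and there are at most $N/L$ other blocks.

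\begin{definition}[\textbf{Rising blocks}]
A block is \emph{rising} if some $k$ requests $i_1,\dots,i_k$ that leave it, listed so that $\ell_{i_1}<\dots<\ell_{i_k}$, satisfy
\begin{equation}\label{eq:rise}
\frac1{s_{i_r}}\le\frac1{s_{i_{r+1}}}+\eta\qquad(1\le r<k).
\end{equation}
Let $R$ be the number of rising blocks.
\end{definition}

Note that $R$ depends on neither the capacity nor the flow.

\begin{lemma}[\textbf{Counting fractional requests}]\label{lem:count}
If all sizes are at most $\smax$, then for every $C$ and every optimal solution of~\eqref{eq:lp},
\[
\Omega\;\le\;\frac{L}{\eta C}\,N\;+\;\frac kL\,N\;+\;LR .
\]
\end{lemma}

\begin{proof}
Take prices from Lemma~\ref{lem:prices}. At most $N/(\eta C)$ blocks have $y(B)>\eta$, and the first term counts all their requests.

Now let $y(B)\le\eta$. A fractional $i\in B$ has $y([i,\ell_i))=1/s_i>\eta$, so it leaves $B$. If $i,j\in B$ are fractional and $\ell_i<\ell_j$, then $[i,\ell_i)\subseteq[j,\ell_j)\cup B$. Summing prices over these sets gives
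\[
\frac1{s_i}\le\frac1{s_j}+\eta .
\]
Hence $B$ is rising if it contains at least $k$ fractional requests. The third term counts all requests in rising blocks. Each remaining block has fewer than $k$ fractional requests, and has none if it is the last block. This gives the second term.
\end{proof}

\subsection{Rising blocks are rare: Proof of Theorems~\ref{thm:main} and~\ref{thm:any}}\label{sec:final}

Let $W_1,\dots,W_k$ be the reciprocals of $k$ independent samples from $\mathcal S$, and put
\[
q_k(\eta)=\Pb{W_r\le W_{r+1}+\eta\ \text{ for all }1\le r<k}.
\]
As $\eta\downarrow0$, these events decrease to $\{W_1\le\dots\le W_k\}$. Ties have probability zero and all orderings are equally likely, so
\begin{equation}\label{eq:limit}
\lim_{\eta\downarrow0}q_k(\eta)=\frac1{k!}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
A request that leaves a block is its object's last request in that block. So the requests leaving a block are for distinct objects. The trace alone determines these requests and the order of their $\ell_i$. Any given $k$ of them therefore satisfy~\eqref{eq:rise} with probability $q_k(\eta)$, and a union bound in each block gives
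\begin{equation}\label{eq:union}
\Ex{LR}\le N\binom Lk q_k(\eta)\le N\,2^Lq_k(\eta).
\end{equation}

Fix an integer $m\ge3/(\varepsilon\kappa)$, and choose the parameters in this order:
\begin{enumerate}
\item Take $k$ so large that $2^{mk}/k!<1/m$, and set $L=mk$.
\item Using~\eqref{eq:limit}, take $\eta\in(0,1/\smax)$ so small that $2^Lq_k(\eta)<1/m$.
\item Set $C^*=mL/\eta$.
\end{enumerate}
By~\eqref{eq:gap} and Lemma~\ref{lem:count}, for all $C\ge C^*$ and all min-cost flows,
\[
\FU-\FL\le Z,\qquad\text{where}\quad Z=\frac{2N}m+LR .
\]
By~\eqref{eq:union}, $\Ex Z\le3N/m\le\varepsilon\kappa N$. Markov's inequality gives $\Pb{Z\ge\varepsilon N}\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C^*$ from Theorem~\ref{thm:any}, with $\kappa/2$ in place of $\kappa$. By Assumption~\ref{ass:ind}(b), that theorem applies after conditioning on the trace. Hence
\[
\Pb{\FU-\FL\ge\varepsilon N}\le\kappa/2+\Pb{C<C^*},
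\]
even if $C$ is tuned to the realized trace and sizes. By Assumption~\ref{ass:div}, $C\to\infty$, so the last term is at most $\kappa/2$ for all large $M$.
\end{proof}

\section{An Explicit Rate for Perturbed Sizes}

This section is not needed for the main theorem. In real workloads, size may be correlated with popularity. We can allow this by giving each object its own size distribution, as in the bounded-density model of smoothed analysis~\cite{beier}. Only the probability estimate changes.

\begin{theorem}[\textbf{Rate under bounded densities}]\label{thm:rate}
Fix any trace. Suppose that the object sizes are independent and lie in $[1,\smax]$, and that each reciprocal size has a density bounded by $\varphi$. Then, for every $C\ge\smax^4$,
\[
\Ex{\FU-\FL}\le30\sqrt\varphi\;C^{-1/4}N .
\]
\end{theorem}

\begin{proof}
The reciprocals lie in $[0,1]$, so $\varphi\ge1$. Set $L=\lfloor\sqrt C\rfloor$, $k=\lceil6\sqrt{\varphi L}\rceil$, and $\eta=1/k$. Then $L\ge\sqrt C/2$ and $\smax<k\le7\sqrt{\varphi L}$, so Lemma~\ref{lem:count} applies.

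If $w\in[0,1]^k$ satisfies $w_r\le w_{r+1}+\eta$ for all $r<k$, then $(w_r+r\eta)_{r\le k}$ is a nondecreasing sequence in $[0,2]$. The set of such $w$ thus has volume at most $2^k/k!$. So any given $k$ requests leaving a block satisfy~\eqref{eq:rise} with probability at most $(2\varphi)^k/k!$. Arguing as in~\eqref{eq:union} and using $k!\ge(k/e)^k$,
\[
\frac{\Ex{LR}}N\le\binom Lk\frac{(2\varphi)^k}{k!}
\le\Big(\frac{2e^2\varphi L}{k^2}\Big)^k\le2^{-k}\le\frac1k\le\frac kL .
\]
Also $L/(\eta C)=kL/C\le k/L$. By~\eqref{eq:gap} and Lemma~\ref{lem:count}, the expected gap is at most
\[
\frac{3k}{L}\,N\le21\sqrt{\varphi/L}\;N\le30\sqrt\varphi\;C^{-1/4}N. \qedhere
\]
\end{proof}

\section{Conclusion and future work}

We asked for a simple reason why FOO's bounds are tight. In a large cache, space is cheap in most blocks of the trace, and the fractional requests in such a block must be nearly sorted by size. When sizes are i.i.d.\ from a fixed bounded continuous distribution, few requests can be sorted in this way, whatever the request sequence. This may help explain FOO's accuracy on the correlated traces of~\cite{bbh}. We leave open whether the exponent $1/4$ in Theorem~\ref{thm:rate} can be improved.

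\end{document}
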